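# Two Lower Bounds on the Burn-in for Separable Data: Arbitrary Stepsizes under the Exponential Loss, Arbitrary Models under Inexact Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

On linearly separable data with margin $\gamma$, gradient descent (GD) with large adaptive stepsizes makes the exponential risk arbitrarily small after a burn-in of $O(1/\gamma^2)$ steps. We ask how much better stepsizes, or a better model, can shorten this phase.

First, we construct one dataset of $\mathrm{poly}(1/\gamma)$ points on which GD from zero needs more than $1/\gamma$ steps to make the exponential risk arbitrarily small. This holds for *every* sequence of nonnegative stepsizes, even one chosen with full knowledge of the data. No tuning therefore lets GD match the $\widetilde O(\gamma^{-2/3})$ complexity of the best matrix-vector methods.

Second, we consider *arbitrary* models and optimizers that see the data through inexact averages of bounded functions, such as noisy clipped gradients. If the number of averages and the inverse noise level are quasi-polynomial in $1/\gamma$, then $\Omega(\ln(1/\gamma)/\ln\ln(1/\gamma))$ steps are needed in the worst case to bring the classification error below $0.49$. This is a multi-round statistical query lower bound for large-margin halfspaces, a problem left open by Dagan & Feldman (2020).

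Finally, we show that the published $O(1/\gamma^2)$ burn-in guarantee fails for the logistic loss.

## 1. Introduction

We study *gradient descent* (GD) for linear classification,

$$\mathbf w_0=\mathbf 0,\qquad \mathbf w_{t+1}=\mathbf w_t-\eta_t\nabla\mathcal L(\mathbf w_t),\qquad \mathcal L(\mathbf w):=\frac1n\sum_{i=1}^n\ell(y_i\mathbf x_i^\top\mathbf w),\tag{GD}$$

where $\ell$ is the exponential loss $e^{-z}$ or the logistic loss $\ln(1+e^{-z})$.

**Assumption 1.1** (Margin $\gamma$). For all $i$, $\|\mathbf x_i\|\le1$ and $y_i\in\{\pm1\}$. Some unit vector $\mathbf w^*$ satisfies $y_i\mathbf x_i^\top\mathbf w^*\ge\gamma$ for all $i$.

Zhang, Wu & Bartlett (2025) showed that, for the exponential loss, the stepsizes $\eta_t=\eta/\mathcal L(\mathbf w_t)$ reach any target risk in $O(1/\gamma^2)$ steps if $\eta$ is large enough. The whole cost of optimization is then this *burn-in*. They obtained the same burn-in for two-layer leaky ReLU networks. They also gave an $\Omega(\gamma^{-2/3})$ lower bound for first-order methods on linear models, and conjectured that it can be raised to $\Omega(1/\gamma)$.

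Zhang, Wu, Lin & Bartlett (2025) later proved an $\Omega(\min\{\ln n,1/\gamma^2\})$ lower bound. Thus GD is minimax optimal when $n$ is exponential in $1/\gamma^2$. For polynomial $n$, however, $\widetilde O(\gamma^{-2/3})$ matrix-vector products suffice to find a separator (Karmarkar et al., 2026a), and rescaling a separator gives any risk.

This leaves two questions. Could well-chosen stepsizes make GD equally fast? And could a richer model avoid a margin-dependent burn-in altogether?

**Our results.** We answer both questions negatively, in the following settings.

**Arbitrary stepsizes.** For the exponential loss, we give a dataset of polynomial size on which no sequence of nonnegative stepsizes reaches an arbitrarily small risk in $1/\gamma$ steps (Theorem 2.1). For larger $n$ the bound grows to $\widetilde\Omega(\min\{\sqrt{\ln n}/\gamma,\,1/\gamma^2\})$. This attains the conjectured rate for GD and for arbitrarily small risk. We do not prove the conjecture in its original form, which concerns all first-order methods and the time to halve the risk.

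**Arbitrary models.** Suppose that each step reveals at most $e^b$ averages of bounded functions of the data, each with error of size $e^{-b}$, where $b\ge\ln(1/\gamma)$. Then $\Omega(\ln(1/\gamma)/\ln b)$ steps are needed on some dataset to reach error below $0.49$, whatever the architecture, loss and update rule (Theorem 3.2). In particular, a fixed number $R$ of steps requires $b\ge\gamma^{-\Omega(1/R)}$. Dagan & Feldman (2020) proved a bound of this form for $R=1$.

**The logistic loss.** Zhang, Wu & Bartlett (2025) also state their guarantee for the logistic loss. We give a planar dataset with constant margin on which their method has burn-in $\Omega(n)$ for that loss (Proposition 4.1).

**Notation.** We write $[K]=\{1,\dots,K\}$ and $\|\cdot\|$ for the Euclidean norm. The letters $c,C$ denote positive universal constants. The notation $\widetilde O$ hides powers of $\ln(n/\gamma)$, and $\widetilde\Omega$ hides powers of $\ln(1/\gamma)$. Datasets may contain repeated points. Symbols introduced in a proof are local to its section and the matching appendix.

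## 2. Arbitrary Stepsizes

**Theorem 2.1** (A lower bound for every stepsize sequence). *Let $\gamma\le c$, and let $N$ be an integer with $1\le N\le c/(\gamma^2\ln(1/\gamma))$. There is a dataset satisfying Assumption 1.1, in dimension $O(N\ln(1/\gamma))$ and with*

$$\ln n\le C(1+\gamma^2N^2)\ln(1/\gamma),$$

*on which the following holds. For the exponential loss and all $\eta_0,\dots,\eta_{N-1}\ge0$, every convex combination $\mathbf w$ of the (GD) iterates $\mathbf w_0,\dots,\mathbf w_N$ satisfies*

$$\mathcal L(\mathbf w)\ge\exp\big(-CN\ln(1/\gamma)\big).$$

Taking $N=\lceil1/\gamma\rceil$ gives $n=\mathrm{poly}(1/\gamma)$. Solving for $N$ in general gives the following.

**Corollary 2.2.** *Let $\gamma\le c$ and $n\ge\gamma^{-C}$. On some dataset with margin $\gamma$ and at most $n$ points, (GD) with nonnegative stepsizes needs*

$$\Omega\left(\min\left\{\frac1\gamma\sqrt{\frac{\ln n}{\ln(1/\gamma)}},\ \frac1{\gamma^2\ln(1/\gamma)}\right\}\right)$$

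*steps to make the exponential risk arbitrarily small, with or without averaging.*

The dataset is fixed before the stepsizes. The theorem therefore covers schedules, risk-adaptive rules, line searches and randomized rules at once.

A GD step uses two matrix-vector products. So at polynomial sample size, GD needs a factor $\widetilde\Omega(\gamma^{-1/3})$ more of them than the method of Karmarkar et al. (2026a). Accelerated methods find a separator in $O(\sqrt{\ln n}/\gamma)$ steps (Soheili & Peña, 2012; Wang et al., 2022). For $C\ln(1/\gamma)\le\ln n\le1/\gamma^2$, Corollary 2.2 shows that no stepsizes beat acceleration followed by rescaling by more than a logarithmic factor.

The theorem does not bound the time at which GD first separates the data.

**Idea of the proof.** A very large step replaces the iterate by nearly a multiple of the negative gradient. We arrange that, whenever GD takes such a step, some group of $N$ points carries almost no weight in the gradient and is not helped by it. GD must then repair these points one at a time. We call such a group a *barrier*.

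A barrier has little weight only if earlier gradients have raised its margins. We therefore give each barrier a *timer*: a direction that is present in the gradient at first and then disappears for good. Geometrically spaced timers ensure that a barrier is always ready.

*Proof of Theorem 2.1.* Set

$$\kappa=4\gamma^2,\quad \theta=48\kappa,\quad \zeta=\kappa/N,\quad g=\ln(1/\zeta),\quad V^*=2g/\zeta,\quad K=\lceil\log_2(2Ng)\rceil.$$

Both $g$ and $K$ are $O(\ln(1/\gamma))$. For small enough $c$,

$$\kappa(K+1)N\le1/68,\qquad \kappa Ng\le1/2.\tag{1}$$

For $k\in[K]$ and $j\in[N]$, define

$$M_k=\frac{2^k}\kappa,\quad W_k=\big\lceil e^{96+8\theta^2NM_k}\big\rceil,\quad \Lambda_k=\ln W_k,\quad s_k=\frac{\Lambda_k}{M_k},\quad c_j=2-\frac jN.$$

Note that $\Lambda_k\ge96$, $s_k\ge8\theta^2N$ and $V^*\le M_K\le2V^*$.

**Lemma 2.3.** *There are vectors $\mathbf a$, $\mathbf f_k$ ($k\in[K]$) and $\mathbf v_{k,j}$ ($0\le k\le K$, $j\in[N]$) in dimension $O(KN)$ whose only nonzero inner products are*

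$$\|\mathbf a\|^2=\kappa,\quad \|\mathbf f_k\|^2=s_k,\quad \mathbf a^\top\mathbf v_{k,j}=-\kappa c_j,\quad \mathbf f_k^\top\mathbf v_{k,j}=\theta,$$

$$\mathbf v_{k,i}^\top\mathbf v_{k,j}=\tfrac12\mathbb 1\{i=j\}-\kappa c_{\max\{i,j\}}.$$

*The points $\mathbf v_{k,j}$ and $\mathbf x_I:=\mathbf a+\sum_{k\in I}\mathbf f_k$ ($I\subseteq[K]$), all labeled $+1$, satisfy Assumption 1.1.*

The lemma is proved in Appendix A.

**The dataset.** It contains each $\mathbf v_{k,j}$ once. It contains $m_0\prod_{k\in I}W_k$ copies of each $\mathbf x_I$, where $m_0=\lceil e^{24}/\zeta\rceil$. Barrier $k$ is $\{\mathbf v_{k,j}\}_{j\in[N]}$, and for $k\ge1$ its timer is $\mathbf f_k$. The sample size satisfies

$$\ln n=O(g+K+\theta^2NV^*)=O\big((1+\gamma^2N^2)\ln(1/\gamma)\big).$$

Fix any nonnegative stepsizes. Step $t$ adds each distinct point $\mathbf x$ to the iterate with coefficient

$$\frac{\eta_t}{n}\cdot(\text{multiplicity of }\mathbf x)\cdot e^{-\mathbf x^\top\mathbf w_t}.$$

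At time $t$, let $\alpha_{k,j}$ be the accumulated coefficient of $\mathbf v_{k,j}$. Let $V$ be the total coefficient of the points $\mathbf x_I$, and let $V_k$ be the total over the sets $I$ containing $k$, with $V_0:=0$. All of these start at zero and are nondecreasing. We write $\Delta$ for the change in one step.

By Lemma 2.3, $\mathbf a^\top\mathbf w_t\le\kappa V$, and

$$u_k:=\mathbf f_k^\top\mathbf w_t=s_kV_k+\theta\sum_j\alpha_{k,j},\tag{2}$$

$$z_{k,j}:=\mathbf v_{k,j}^\top\mathbf w_t=\frac{\alpha_{k,j}}2+\theta V_k-\kappa c_jV-\kappa\sum_ic_{\max\{i,j\}}\alpha_{k,i}.\tag{3}$$

The weights of the points $\mathbf x_I$ factor over $k$. This gives the first relation below, and comparison with $\mathbf x_\emptyset$ gives the second:

$$\Delta V_k=q_k\,\Delta V\quad\text{with}\quad q_k:=\frac1{1+e^{u_k-\Lambda_k}},\qquad \Delta\alpha_{k,j}\le\frac{e^{\kappa V-z_{k,j}}}{m_0}\,\Delta V.\tag{4}$$

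**Step 1: timers expire.** Fix $k\ge1$ and let $F(u)=u+e^{u-\Lambda_k}$. This function is convex and $F'(u_k)=1/q_k$. By (2) and (4), each step increases $F(u_k)$ by at least $s_k\Delta V$. Hence $F(u_k)\ge\Lambda_kV/M_k$ at all times.

Suppose $V\ge3M_k$. Then $e^{u_k-\Lambda_k}\ge\Lambda_k$. This follows from the last bound if $u_k\le2\Lambda_k$, and is immediate otherwise. Thus $q_k\le1/96$, and

$$V\ge3M_k\quad\Longrightarrow\quad\theta\,\Delta V_k\le\kappa\,\Delta V/2.\tag{5}$$

Let $\tau$ be the last time $t\le N$ with $V(t)<V^*$. From now on we fix one barrier. If $V(\tau)<3M_1$, take $k=0$. Otherwise take the $k\in[K]$ with $3M_k\le V(\tau)<6M_k$. Write $\alpha_j,z_j$ for $\alpha_{k,j},z_{k,j}$. Since $V_k(\tau)\le V^*$, (5) gives

$$\theta V_k(t)\le\theta V^*+\kappa V(t)/2\qquad\text{for all }t\le N.\tag{6}$$

**Step 2: the barrier has little weight through step $\tau$.** We show by induction that for $t\le\tau+1$,

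$$\alpha_j\le\zeta V\ \text{ for all }j,\qquad\text{and, if }k\ge1,\quad V_k\ge\tfrac12\min\{V,M_k\}.\tag{7}$$

This holds at time zero. Suppose it holds at a time $t\le\tau$. Then $\sum_j\alpha_j\le\kappa V$, so (3) gives $z_j\ge\theta V_k-3\kappa V$.

- If $k\ge1$, then $V<6M_k$. Hence $V_k\ge V/12$ and $z_j\ge\kappa V$.
- If $k=0$, then $\kappa V<6$. Hence $z_j\ge\kappa V-24$.

In both cases (4) gives $\Delta\alpha_j\le\zeta\Delta V$, which preserves the first part of (7).

The second part is preserved trivially if $V_k\ge M_k/2$. Otherwise, (1) and (2) give

$$u_k\le\Lambda_k/2+\theta\kappa V^*=\Lambda_k/2+96\kappa Ng\le\Lambda_k.$$

Then $\Delta V_k\ge\Delta V/2$, which again preserves it.

**Step 3: each later step reaches at most one new point of the barrier.** We show that at every time $t=\tau+1+J\le N$ with $J\ge0$,

$$\alpha_l\le\zeta\Big(V+\sum_{i<l}\alpha_i\Big)\qquad\text{for all }l>J.\tag{8}$$

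For $J=0$ this follows from (7). Suppose it holds for $J$, and let $l>J+1$. We have $V\ge V^*$ because $t>\tau$. By (3), and by (8) for the index $l-1$,

$$z_l-z_{l-1}=\frac{\alpha_l-\alpha_{l-1}}2+\zeta\Big(V+\sum_{i<l}\alpha_i\Big)\ge\frac{\zeta V}2\ge g.$$

Therefore $\Delta\alpha_l\le e^{-g}\Delta\alpha_{l-1}=\zeta\Delta\alpha_{l-1}$. This proves (8) for $J+1$ at the next time.

**Step 4: the last point keeps a bounded margin.** By (7) and (8), the inequality in (8) holds for $l=N$ at every time $t\le N$. Since $c_N=1$ and $\zeta\le\kappa$, (3) and (6) give

$$z_N\le\theta V_k-\kappa V/2\le\theta V^*=96Ng.$$

This bound is linear in the iterate, so it passes to convex combinations. Hence $\mathcal L(\mathbf w)\ge e^{-96Ng}/n$. Finally, $\ln n=O(N\ln(1/\gamma))$ because $\gamma^2N\le1$. $\square$

## 3. Arbitrary Models

Lower bounds for linear predictors say nothing about a network, whose gradient can reveal many more statistics of the data in one step. To cover all architectures, we restrict only the information that a step provides.

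**Definition 3.1.** An *$(R,b)$-method* runs for $R$ rounds. In each round it chooses at most $e^b$ measurable functions $\psi(\mathbf x,y)\in[-1,1]$, using its earlier answers and its own randomness. For each one it receives $\frac1n\sum_i\psi(\mathbf x_i,y_i)$ plus an error. It then outputs an arbitrary classifier $h(\mathbf x)\in\{\pm1\}$. The errors are *Gaussian* if they are independent $\mathcal N(0,e^{-2b})$ variables. They are *bounded* if they are arbitrary numbers in $[-e^{-b},e^{-b}]$.

Bounded errors give the statistical query model of Kearns (1998). Consider any model with at most $e^b$ parameters whose per-example loss gradients lie in, or are clipped to, $[-1,1]$ coordinatewise. Running $R$ steps of any optimizer on its inexact full-batch gradients is an $(R,b)$-method. Some limit on precision is necessary, because with fine enough precision gradients can expose individual examples (Abbe et al., 2021).

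**Theorem 3.2** (A lower bound for every model). *Let $\gamma\le e^{-2}$ and $b\ge\ln(1/\gamma)$. Let $R$ be an integer with*

$$1\le R\le c\,\frac{\ln(1/\gamma)}{\ln b},$$

*and let $d\ge CRb$ and $n\ge e^{7b}$. For every $(R,b)$-method with Gaussian errors, there is a dataset of $n$ points in $\mathbb R^d$ satisfying Assumption 1.1 on which the expected training error is at least $0.49$. The same holds for a suitable choice of bounded errors. Both statements also hold with a distribution of margin $\gamma$ in place of the dataset.*

Three choices of parameters are worth recording.

1. With $b=\mathrm{polylog}(1/\gamma)$, the burn-in is $\Omega(\ln(1/\gamma)/\ln\ln(1/\gamma))$. For models of polynomial size and inverse-polynomial noise, the hard dataset has polynomial size.
2. For fixed $R$ and small $\gamma$, we may take $b=\gamma^{-c/R}$. A constant number of steps then fails even with exponentially many parameters and exponentially small noise.
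3. With $b=\ln(1/\gamma)=c\sqrt d$, learning general halfspaces in $\mathbb R^d$ takes $\Omega(\sqrt d/\ln d)$ rounds, even with $e^{c\sqrt d}$ statistical queries of tolerance $e^{-c\sqrt d}$ per round. Daniely & Feldman (2019) asked for multi-round lower bounds for this problem.

**Idea of the proof.** The separator combines $R+1$ hidden directions with geometrically decreasing weights, and most points lie very close to its boundary. At each scale we add a small mass of points well on the correct side. They cancel every low-degree correlation that would reveal the next direction before the current one is known. Each round then reveals at most one direction.

*Proof of Theorem 3.2.* Let $K=R+1$ and $m=\lceil C_0b\rceil$, where $C_0$ is a large constant. Taking $c$ small in terms of $C_0$ forces $b$ to be large and ensures

$$10K\ln m\le\ln(1/\gamma)\le b\le m/C_0.\tag{9}$$

All estimates below are for large $m$. Set

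$$B=\sqrt m/2,\qquad\delta=m^{-9},\qquad q=1-2/m.$$

For $0\le i\le m$, define the *nodes* $a_i=m+m^4i^2$, so that $\delta a_i\le2m^{-3}$. Let $\lambda_0,\dots,\lambda_m$ be the Lagrange basis polynomials for these nodes. Let $\pi$ be the distribution on the nodes with $\pi_0=1-1/m$ and $\pi_i=1/m^2$ for $i\ge1$.

**Lemma 3.3.** *For $|t|\le B$, we have $|\lambda_0(t)|\le1+5m^{-3}$ and $|\lambda_i(t)|\le5m^{-3}$ for $i\ge1$. In particular, $\sum_i|\lambda_i(t)|\le2$.*

This lemma and Lemma 3.4 below are proved in Appendix B.

**Step 1: a distribution on $\mathbb R^K$.** Let $\varphi$ be the standard Gaussian density, and let $\varphi_B$ be its conditional density on $[-B,B]$. For $k\in[K]$, define a distribution $P_k$ as follows. Put $T_0=0$. Draw $T_1,\dots,T_{k-1}\sim\varphi_B$ and $T_k\sim\pi$, all independent. Set

$$z_j=\delta T_j-T_{j-1}\qquad(j\le k),$$

and draw $z_{k+1},\dots,z_K$ independently from $\varphi$.

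For $k<K$, define a signed measure $Q_k$ by moving only the $k$-th coordinate:

$$\int F\,dQ_k:=\mathbb E_{P_{k+1}}\sum_{i=0}^m\lambda_i(T_k)\,F(z_1,\dots,z_{k-1},\ \delta a_i-T_{k-1},\ z_{k+1},\dots,z_K).$$

It has total mass $1$ and total variation norm at most $2$. Let $E_k=P_{k+1}-Q_k$. Conditional on the draw from $P_{k+1}$, the measure $E_k$ acts on coordinate $k$ as a point evaluation minus its Lagrange interpolant. This one-dimensional measure annihilates polynomials of degree at most $m$. It has total variation norm at most $3$ and is supported in $[-B-1,B+1]$.

Now define

$$D:=P_1+\sum_{k<K}q^kE_k=q^{K-1}P_K+\sum_{k<K}q^{k-1}(P_k-qQ_k).\tag{10}$$

We claim that each $P_k-qQ_k$ is nonnegative, so that $D$ is a probability distribution.

Both $P_k$ and $Q_k$ are described by the variables $(T_1,\dots,T_{k-1},i,z_{k+1},\dots,z_K)$, where $i$ is the node used in coordinate $k$. Both are product measures, and they differ only in the factor for $(i,z_{k+1})$. At $(i,z)$, the densities of that factor are, respectively,

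$$\pi_i\varphi(z)\qquad\text{and}\qquad\sum_l\pi_l\,\lambda_i(t_l)\,\varphi_B(t_l),\quad t_l:=\delta a_l-z.$$

If $|t_l|\le B$, then $|z^2-t_l^2|\le2m^{-3}(2B+1)\le m^{-2}$. Truncation removes mass at most $2e^{-m/8}$. Hence $\varphi_B(t_l)\le(1+m^{-2})\varphi(z)$. The claim now follows from Lemma 3.3, since

$$q(1+5m^{-3})(1+m^{-2})\le\pi_0,\qquad 5m^{-3}(1+m^{-2})\le\pi_i\quad(i\ge1).$$

**Step 2: embedding and margin.** Let $p=8m$, $\sigma=\delta^{K+1}$ and $\rho=\sqrt{1-\sigma^2}$. Draw independent uniform unit vectors $\mathbf u_1,\dots,\mathbf u_K\in\mathbb R^p$. Given $z\in\mathbb R^K$, draw independent blocks

$$X_j\sim\mathcal N\big(\rho z_j\mathbf u_j,\ \mathbf I-\rho^2\mathbf u_j\mathbf u_j^\top\big),\qquad X=(X_1,\dots,X_K).\tag{11}$$

Thus $\mathbf u_j^\top X_j=\rho z_j+\sigma\xi_j$ with $\xi_j$ standard Gaussian. An example is $(\mathbf x,y)=(yX/m,\,y)$, where $z\sim D$ and $y$ is an independent uniform sign. The dimension is $Kp=O(Rb)$, and we pad with zeros if $d$ is larger.

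Consider the event that $|z_j|\le B+1$ and $|\xi_j|\le B$ for all $j$, and that the part of $X$ orthogonal to the hidden directions has squared norm at most $16Km$. By the second form of (10) and Gaussian and chi-square tail bounds, it fails with probability at most

$$6K^2e^{-m/8}+2Ke^{-m/8}+e^{-m}\le e^{-m/10}.$$

On this event, $\|X\|^2\le17Km\le m^2$.

In each term of the second form of (10), some coordinate $k$ equals $\delta a_i-T_{k-1}$ and the earlier coordinates telescope. So on the event,

$$\sum_j\delta^jz_j=\delta^{k+1}\big(a_i+z_{k+1}+\delta z_{k+2}+\cdots\big)\ge\delta^{K+1}m/2.$$

It follows that $\sum_j\delta^j\mathbf u_j^\top X_j\ge\delta^{K+1}m/4$. The vector $(\delta\mathbf u_1,\dots,\delta^K\mathbf u_K)$ has norm at most $2\delta$. After normalization, it gives margin at least $\delta^K/8\ge m^{-10K}\ge\gamma$, by (9).

Let $\mathcal P_{\mathbf u}$ be the law of the example conditioned on this event. It is supported in the unit ball and has margin $\gamma$. The dataset consists of $n$ independent draws from $\mathcal P_{\mathbf u}$.

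**Step 3: an unknown direction hides its correction.** Extend a query $\psi$ by zero outside the unit ball, and put

$$G(X)=\tfrac12\big[\psi(X/m,1)+\psi(-X/m,-1)\big].$$

For a signed measure $\nu$ on $\mathbb R^K$, write $\nu[G]=\int\mathbb E[G(X)\mid z]\,d\nu(z)$, with the directions held fixed. By Step 2,

$$\big|\mathbb E_{\mathcal P_{\mathbf u}}\psi-D[G]\big|\le2e^{-m/10}.\tag{12}$$

If $z_j$ is an independent standard Gaussian, then $X_j$ is standard Gaussian for every $\mathbf u_j$. Hence $P_1[G]$ involves only $\mathbf u_1$, and $E_k[G]$ involves only $\mathbf u_1,\dots,\mathbf u_{k+1}$.

**Lemma 3.4.** *If $|G|\le1$ and $G$ does not depend on $\mathbf u_k$, then $\mathbb E_{\mathbf u_k}|E_k[G]|\le e^{-m/4}$ for every value of the other directions.*

**Step 4: simulating the method.** In a *simulated run*, answer each query of round $r$ by

$$A_r(G):=P_1[G]+\sum_{k<r}q^kE_k[G].$$

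In the Gaussian model, also add the noise, and regard it as part of the method's randomness. The map $A_r$ involves only $\mathbf u_1,\dots,\mathbf u_r$. By induction, the queries of round $r$ depend only on $\mathbf u_1,\dots,\mathbf u_{r-1}$ and this randomness. The output does not depend on $\mathbf u_K$. Given the directions, the whole run is independent of the dataset.

By (10), $D[G]-A_r(G)=\sum_{r\le k<K}q^kE_k[G]$, and Lemma 3.4 applies to every term. By Markov's inequality and a union bound, all these differences are at most $e^{-3b}/3$ in absolute value, except with probability $3K^2e^{4b-m/4}$.

By Hoeffding's inequality and $n\ge e^{7b}$, every queried empirical average is within $e^{-3b}/3$ of its mean, except with probability $2Re^b\exp(-e^b/18)$. Combining these two facts with (12), with probability at least $0.998$ every $A_r(G)$ is within $e^{-3b}$ of the empirical average.

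For bounded errors, return $A_r(G)$ whenever this is allowed, and the exact average otherwise. For Gaussian errors, couple the real and simulated answers one query at a time. When the two means are within $e^{-3b}$, the coupling fails with probability at most $e^{-2b}$. Over all queries this adds at most $Re^{-b}$. In both models, the real and simulated outputs agree with probability at least $0.995$.

**Step 5: the simulated output has almost no advantage.** Let $h$ be that output and take $\psi=y\,h(\mathbf x)$. The corresponding $G$ is odd and does not depend on $\mathbf u_K$. By (10),

$$D[G]\le q^{K-1}P_K[G]+2K/m.$$

Average $P_K[G]$ over $\mathbf u_K$. The block $X_K$ then has an independent uniform direction, and its squared length is $(\rho z_K+\sigma\xi_K)^2+\chi^2_{p-1}$.

Replace $z_K=\delta T_K-T_{K-1}$ by $-T_{K-1}$. This shifts the squared length by at most $2m^{-3}(2B+1+2|\xi_K|)$, which has mean at most $m^{-2}$. The $\chi^2_{p-1}$ density is unimodal and bounded by $1$, so the law of $X$ changes by at most $m^{-2}$ in total variation distance. After the replacement, $X$ and $-X$ have the same law, so $G$ has mean zero.

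Using (12), the expected value of $y\,h(\mathbf x)$ is therefore at most

$$2m^{-2}+2K/m+2e^{-m/10}\le0.002.$$

Given the directions, $h$ is independent of the dataset, so its expected training error is at least $0.499$. By Step 4, the real method has expected training error at least $0.49$. Some realization of the directions and the dataset attains this average. For the statement about distributions, omit the sampling. $\square$

## 4. The Logistic Loss

For the logistic loss, Zhang, Wu & Bartlett (2025, Theorem 2.2) use the stepsizes

$$\eta_t=\eta\,\frac{e^{\mathcal L(\mathbf w_t)}}{e^{\mathcal L(\mathbf w_t)}-1}.\tag{13}$$

Their theorem implies that the risk of $\overline{\mathbf w}_t=\frac1t\sum_{k<t}\mathbf w_k$ tends to zero as $\eta\to\infty$, whenever $t\ge2\sqrt2/\gamma^2$. The next proposition contradicts this, for instance at $n=150$ and $t=15$.

**Proposition 4.1.** *For every $n\ge20$ there is a planar dataset of $n$ points with margin $1/\sqrt5$ on which (GD), with the logistic loss and stepsizes (13), satisfies*

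$$\mathcal L(\overline{\mathbf w}_t)\ge\frac{\eta}{6n}\qquad\text{for all }\eta\ge5n\text{ and }2\le t\le n/10.$$

*Proof.* Take $n-1$ copies of $\mathbf x=(1,0)$ and one copy of $\mathbf x'=(-3/5,4/5)$, all labeled $+1$. The vector $(1,2)/\sqrt5$ gives the stated margin. Write $\mathbf w_t=\alpha_t\mathbf x+\beta_t\mathbf x'$. The first step gives $\alpha_1=\eta(n-1)/n$ and $\beta_1=\eta/n$, and $\alpha_t$ never decreases.

We show by induction that $\beta_t\le2t\eta/n$ for $1\le t\le n/10$. If this holds at time $t$, then

$$\mathbf w_t^\top\mathbf x'=\beta_t-3\alpha_t/5\le-\eta/3.$$

Hence $\mathcal L(\mathbf w_t)\ge\eta/(3n)\ge\ln2$, so $\eta_t\le2\eta$. Since $|\ell'|\le1$, we get $\beta_{t+1}\le\beta_t+2\eta/n$.

Averaging gives $\overline{\mathbf w}_t^\top\mathbf x'\le-\eta/6$, and the claim follows from $\ell(z)\ge-z$. $\square$

The published proof uses the convexity of $-\ell^{-1}\big(\frac1n\sum_i\ell(z_i)\big)$, which fails for the logistic loss. With $n=2$, $z_1=-u$ and $z_2\to\infty$, this function tends to $\ln(\sqrt{1+e^u}-1)$. Its slope tends to $1$ as $u\to-\infty$ and to $1/2$ as $u\to+\infty$. The guarantee for the exponential loss is unaffected.

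## 5. Related Works

**Large stepsizes on separable data.** Risk-adaptive stepsizes were analyzed by Nacson et al. (2019) and Ji & Telgarsky (2021), and large constant stepsizes by Wu et al. (2024). Kale et al. (2026) study increasing stepsizes, and Musat & Boumal (2026) study large steps for multiclass problems. Tyurin (2024) and Crawshaw & Liu (2026) show that very large constant stepsizes can need a number of steps linear in $n$. Proposition 4.1 rests on the same mechanism, together with the observation that (13) is nearly constant when the risk is large.

**Lower bounds for stepsize schedules.** Ma & Chen (2026) and Ye & Liu (2026) limit the acceleration that predetermined schedules can achieve on smooth convex functions. Their hard function depends on the schedule. Theorem 2.1 concerns a different task and uses one instance for all sequences.

**Oracle complexity of linear separation.** Kornowski & Shamir (2024) and Karmarkar et al. (2026a) show that the deterministic matrix-vector complexity is $\gamma^{-2/3}$ up to logarithmic factors. Karmarkar et al. (2026b) give fast randomized algorithms with the same count. A lower bound of $1/\gamma$ at polynomial $n$ must therefore use more about GD than its oracle. Exposing nearly orthogonal points one at a time, as in Step 3 of Theorem 2.1, goes back to Nemirovski & Yudin (1983). Zhang, Wu, Lin & Bartlett (2025) obtain a $1/\gamma^2$ bound from a dimension argument with exponentially many points. The timers are what allow polynomially many points here.

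**Rounds of statistical queries.** Kasiviswanathan et al. (2011) separated two rounds from one by hiding one secret behind another. Dagan & Feldman (2020) proved a one-round exponential lower bound for large-margin halfspaces. The idea of masking a typical point by rare points of large margin through moment matching is theirs. Hiding a moment-matched direction in a Gaussian is due to Diakonikolas et al. (2017), and Lemma 3.4 is a version of their Hermite argument. Our contribution is the construction (10), which makes these cancellations hold at all scales simultaneously while the data remain exactly separable.

## 6. Conclusion

For the exponential loss at polynomial sample size, no nonnegative stepsizes give GD a worst-case burn-in shorter than $1/\gamma$. With inexact bounded gradients, no model of quasi-polynomial size has a burn-in independent of the margin.

We do not claim that either bound is tight. We also have not proved Theorem 2.1 for the logistic loss. That loss gives all badly misclassified points nearly equal weight, so Step 3 does not apply.

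## A. Omitted Proof in Section 2

*Proof of Lemma 2.3.* Let $\Gamma$ be the proposed Gram matrix. Let $\mathbf e$ be the vector with entry $1$ at $\mathbf a$ and at each $\mathbf v_{k,j}$, and entry $0$ at each $\mathbf f_k$. We show that $\Gamma\succeq\gamma^2\mathbf e\mathbf e^\top$.

Take coefficients $x$ for $\mathbf a$, $r_k$ for $\mathbf f_k$, and $\beta_{k,j}$ for $\mathbf v_{k,j}$. Let $D=(K+1)N$. Each barrier's diagonal block of $\Gamma$ has smallest eigenvalue at least $1/2-2\kappa N\ge1/4$. So the diagonal blocks contribute at least

$$\kappa x^2+\sum_ks_kr_k^2+\|\beta\|^2/4$$

to the quadratic form. The remaining terms satisfy

$$2\kappa\Big|x\sum_{k,j}c_j\beta_{k,j}\Big|\le\frac\kappa2x^2+8\kappa D\|\beta\|^2,$$

$$2\theta\sum_k\Big|r_k\sum_j\beta_{k,j}\Big|\le8\theta^2N\sum_kr_k^2+\frac{\|\beta\|^2}8,$$

$$\gamma^2\Big(x+\sum_{k,j}\beta_{k,j}\Big)^2\le\frac\kappa2x^2+\frac{\kappa D}2\|\beta\|^2.$$

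Since $s_k\ge8\theta^2N$ and $\kappa D\le1/68$, the form of $\Gamma-\gamma^2\mathbf e\mathbf e^\top$ is nonnegative.

Realize this matrix as a Gram matrix, and append one coordinate with values $\gamma\mathbf e$. The resulting vectors have Gram matrix $\Gamma$. Every data point has last coordinate $\gamma$, which gives the margin.

Finally, $\|\mathbf v_{k,j}\|^2\le1/2$. Using $\Lambda_k\le97+8\theta^2NM_k$ and (1),

$$\|\mathbf x_I\|^2\le\kappa+\sum_ks_k\le98\kappa+8\theta^2NK\le370\kappa\le1.\qquad\square$$

## B. Omitted Proofs in Section 3

*Proof of Lemma 3.3.* Put $s=(t-m)/m^4$, so that $|s|\le2m^{-3}$. In this variable the nodes are $0,1,4,\dots,m^2$. Thus, for $i\ge1$,

$$\lambda_0(t)=\prod_{j\in[m]}\Big(1-\frac s{j^2}\Big),\qquad \lambda_i(t)=\frac s{i^2}\prod_{j\in[m],\,j\ne i}\frac{1-s/j^2}{1-i^2/j^2}.$$

Each product of factors $1-s/j^2$ is at most $e^{2|s|}$ in absolute value. Moreover,

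$$\prod_{j\in[m],\,j\ne i}\Big|1-\frac{i^2}{j^2}\Big|=\frac{(m-i)!\,(m+i)!}{2(m!)^2}\ge\frac12.$$

Hence $|\lambda_0|\le e^{2|s|}$ and $|\lambda_i|\le2|s|e^{2|s|}$, which gives the claim for large $m$. $\square$

*Proof of Lemma 3.4.* Condition on the draw from $P_{k+1}$ and on all blocks except $X_k$. These variables are independent of $\mathbf u:=\mathbf u_k$. By the triangle inequality, it suffices to prove the bound under this conditioning.

We are left with a function $G:\mathbb R^p\to[-1,1]$ and a signed measure $\mu$ on $[-B-1,B+1]$. The measure has total variation norm at most $3$ and annihilates polynomials of degree at most $m$. Inner products and norms of functions below are in $L^2$ of the standard Gaussian measure.

Let $H_j$ be the orthonormal Hermite polynomials. By Mehler's formula, the block law in (11) has density $\mathcal K_z(\mathbf u^\top X)$ relative to the standard Gaussian, where

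$$\mathcal K_z=\sum_j\rho^jH_j(z)H_j,\qquad \|\mathcal K_z\|^2=\frac{\exp\big(\rho^2z^2/(1+\rho^2)\big)}{\sqrt{1-\rho^4}}\le\frac{e^{z^2/2}}\sigma.$$

Let $f=\int\mathcal K_z\,d\mu(z)$. Its Hermite coefficients $f_j$ vanish for $j\le m$, and $\|f\|^2\le9\sigma^{-1}e^{(B+1)^2/2}$. With $F_{\mathbf u}(X)=f(\mathbf u^\top X)$, the quantity to bound is $\mathbb E_{\mathbf u}|\langle G,F_{\mathbf u}\rangle|$.

Let $\mathbf u'$ be an independent copy of $\mathbf u$. Then

$$|\langle F_{\mathbf u},F_{\mathbf u'}\rangle|=\Big|\sum_{j>m}f_j^2(\mathbf u^\top\mathbf u')^j\Big|\le\|f\|^2\,|\mathbf u^\top\mathbf u'|^m,$$

and, since $p=8m$,

$$\mathbb E(\mathbf u^\top\mathbf u')^{2m}=\frac{(2m-1)!!}{p(p+2)\cdots(p+2m-2)}\le4^{-m}.$$

By the Cauchy–Schwarz inequality and $\|G\|\le1$,

$$\mathbb E\langle G,F_{\mathbf u}\rangle^2=\big\langle G\otimes G,\ \mathbb E\,F_{\mathbf u}\otimes F_{\mathbf u}\big\rangle\le\big(\mathbb E\langle F_{\mathbf u},F_{\mathbf u'}\rangle^2\big)^{1/2}\le2^{-m}\|f\|^2.$$

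We have $(B+1)^2/2\le m/7$, and (9) gives $\sigma^{-1}\le e^{2m/C_0}$. Since $\ln2-1/7>0.55$, the right side is at most $e^{-m/2}$ for large $C_0$. Taking square roots completes the proof. $\square$
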